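\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Dictionary-Restricted Greedy Descent:\\ A Converse to the Norming Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy descent minimizes a convex functional by repeatedly adding the best element of a prescribed cone $\cD$, the dictionary. Berasategui, Bern\'a and Falc\'o proved that it converges when $\cD$ is norming. We prove a converse that holds for every dictionary in a Hilbert space. Consider the elliptic functionals whose derivative is uniformly continuous on bounded sets. Greedy descent with some fixed number of atoms per step converges for all of them if and only if a finite sum $\cD+\dots+\cD$ is norming. When no such sum is norming, we construct a functional whose exact greedy sequence is unique and has no convergent subsequence. This applies to orthonormal bases, to low-rank tensor formats, and to neural networks of fixed architecture. Two examples show that the finite sum cannot be replaced by $\cD$ itself, and that uniform continuity cannot be replaced by H\"older continuity.
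\end{abstract}

\section{Introduction}

Matching pursuit, maximum-improvement coordinate descent, the progressive Proper Generalized Decomposition and neuron-by-neuron training all use the update
\begin{equation}\label{greedy}
u_0=0,\qquad u_m=u_{m-1}+z_m,\qquad z_m\in\arg\min_{z\in\cD}\cE(u_{m-1}+z).
\end{equation}
Berasategui, Bern\'a and Falc\'o \cite{BBF} obtain convergence, with rates, when the unit vectors of $\cD$ form a norming set. This hypothesis is restrictive. In infinite dimension it fails for bases, for tensors of bounded rank and for networks of bounded size. One would therefore like to know whether some weaker property of these dictionaries still guarantees convergence.

We show that, up to grouping finitely many atoms into one step, there is no such property. Either a finite sum $\cD+\dots+\cD$ is norming, or the algorithm fails for some smooth, uniformly convex energy, whatever fixed number of atoms it may add at each step (Theorem~\ref{main}).

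\subsection{Literature Review}

For quadratic energies, \eqref{greedy} converges for every dictionary with dense span, by a theorem of Jones \cite{Jones}. Canc\`es, Ehrlacher and Leli\`evre \cite{CEL} treat strongly convex energies with locally Lipschitz derivative in tensor Hilbert spaces. Falc\'o and Nouy \cite{FN} and Bern\'a and Falc\'o \cite{BF} study the algorithm in Banach spaces. The norming constant appears in the rates of Temlyakov \cite{T16}. Borodin and Kopeck\'a \cite{BK} proved that, for quadratic energies, convergence is exponential if $\cD$ is norming and can be arbitrarily slow otherwise.

On the negative side, Livshits \cite{Liv} constructed a smooth Banach space and a dictionary for which the $X$-greedy algorithm diverges. The related problems listed in \cite{T25} fix the norm and let the dictionary vary. Here the dictionary is fixed and the energy varies. The dividing line that emerges was studied by Almira and Oikhberg \cite{AO} for another reason: it separates the dictionaries whose best $n$-term errors decay at a uniform rate from all others.

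Prescribing an orbit and then interpolating a convex function through it is the method of Bolte and Pauwels \cite{BP} in the plane. Our interpolation uses the convex envelope formula of Azagra, Le Gruyer and Mudarra \cite{ALM}, together with the variational principles of Ekeland \cite{Ek} and Stegall \cite{Ph}.

\subsection{Improvements over Previous Frameworks}

\paragraph{(1) A necessary and sufficient condition.}
The sufficient condition of \cite{BBF} becomes a characterization. The dichotomy of \cite{BK} concerns the speed of convergence, whereas ours decides whether convergence takes place.

\paragraph{(2) Divergence for a prescribed dictionary.}
The dictionary is an arbitrary closed cone, with no incoherence, smoothness or algebraic structure. Each step is an exact global minimization with a unique solution. We know of no earlier divergence theorem of this kind.

\paragraph{(3) Scope.}
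Section~\ref{examples} shows that both the finite sums and the regularity class in the statement are needed. We work in Hilbert spaces, and our divergent functionals may have any order of ellipticity $s>3$. We do not settle the range $2\le s\le3$. The functionals are constructed for the purpose, so nothing is claimed about a particular energy such as the $p$-Laplacian.

\section{Greedy Descent over Closed Balanced Cones}

\paragraph{Setting.}
Let $\X$ be a real Hilbert space and $\cE:\X\to\RR$ Fr\'echet differentiable. We identify derivatives with gradients and consider three properties.
\begin{itemize}
\item[(U)] $\cE'$ is uniformly continuous on bounded sets.
\item[(A)] $\cE'$ is H\"older continuous on bounded sets, with an exponent $p\in(0,1]$.
\item[(B)] There are $\alpha>0$ and $s>1$ with $\ip{\cE'(x)-\cE'(y)}{x-y}\ge\alpha\|x-y\|^s$ for all $x,y$.
\end{itemize}
We call $\cE$ \emph{admissible} if it satisfies (U) and (B). It then has bounded sublevel sets and a unique minimizer $u^*$, and $\cE(x)-\cE(u^*)\ge\frac\alpha s\|x-u^*\|^s$.

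\begin{definition}
A \emph{dictionary} is a closed set $\cD\subset\X$ with dense span such that $t\cD\subset\cD$ for all $t\in\RR$. Its elements are \emph{atoms}. The closure of the $k$-fold sum $\cD+\dots+\cD$ is a dictionary, denoted by $\Sigma_k$. A dictionary is \emph{norming} if, for some $C$,
\[
\|x\|\le C\sup\{|\ip xw|:w\in\cD,\ \|w\|=1\}\qquad(x\in\X).
\]
A \emph{greedy sequence} is a sequence satisfying \eqref{greedy}.
\end{definition}

This includes the radial dictionaries of \cite{BBF} with dense span. As there, we write $\sigma(u)=\sup\{|\ip{\cE'(u)}w|:w\in\cD,\ \|w\|=1\}$. The next two facts are standard; compare \cite{AO,BBF}.

\begin{lemma}\label{approx}
Fix $0<\eps<1$. Some $\Sigma_k$ is norming if and only if, for some $n$, $\dist(x,\Sigma_n)\le\eps\|x\|$ for all $x\in\X$.
\end{lemma}
\begin{proof}
The set $\Sigma_k$ is norming with constant $C$ exactly when $\dist(x,\Sigma_k)\le(1-C^{-2})^{1/2}\|x\|$ for all $x$. This inequality can be iterated.
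\end{proof}

\begin{lemma}\label{positive}
If $\cE$ is admissible, every greedy sequence satisfies $\sigma(u_m)\to0$. If $\cD$ is also norming, then $u_m\to u^*$.
\end{lemma}
\begin{proof}
The sequence is bounded. By (U), whenever $\sigma(u_m)\ge c>0$, the next step lowers $\cE$ by a positive amount that does not depend on $m$. This can happen only finitely often. In the norming case, $\alpha\|u_m-u^*\|^{s-1}\le\|\cE'(u_m)\|\le C\sigma(u_m)$.
\end{proof}

To produce a divergent sequence, we shall give each step its own convex function and then glue these functions together. Let $s\ge2$, $c_*>0$ and $R\in\X$, and let $Q$ be a closed subspace. Write $x_V$ for the orthogonal projection of $x$ onto $V$, and put
\begin{gather}
\Phi(x)=c_*\|(x-R)_Q\|^s+\|(x-R)_{Q^\perp}\|^s,\label{Phi}\\
B_\Phi(x,x')=\Phi(x)-\Phi(x')-\ip{\Phi'(x')}{x-x'}.\nonumber
\end{gather}
The functional $\Phi$ satisfies (B) with order $s$, and $\Phi'$ is Lipschitz on bounded sets.

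\begin{lemma}\label{glue}
Let $(u_m)_{m\ge0}$ be bounded, with $u_m-u_{m-1}\in\cD$. Let $G_m$, $m\ge1$, be convex Lipschitz functions, and let $c_m,\eta_m>0$. Assume that
\begin{enumerate}
\item[(a)] $G_m(x)\ge G_m(u_m)+c_m\|x-u_m\|$ for $x\in u_{m-1}+\cD$;
\item[(b)] $G_l(u_l)-G_m(u_l)\ge2B_\Phi(u_l,u_m)+\eta_{\min(l,m)}$ for $l\ne m$;
\item[(c)] the Lipschitz constant of $G_m-\ip{u_m-R}{\cdot}$ tends to $0$.
\end{enumerate}
Then there is an admissible functional, elliptic of order $s$, whose greedy sequence $(\tilde u_m)$ exists, is unique, and is such that $\tilde u_m-u_m$ converges.
\end{lemma}

\begin{proof}
After a translation, $u_0=0$. We use Stegall's principle in the following form \cite[Chapter~5]{Ph}. If $f:\X\to(-\infty,\infty]$ is proper, lower semicontinuous and at least $c\|\cdot\|-C$ for some $c>0$, then $f+\ip v\cdot$ has a unique minimizer for some arbitrarily small $v$.

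Suppose that $\tilde u_{m-1}=u_{m-1}+b_{m-1}$ is defined, with $b_0=0$. Replace $G_m(\cdot-b_{m-1})$ by a uniformly close Moreau envelope, and add a small linear term. This gives a convex $C^1$ function $\tilde G_m$ with a unique minimizer $\tilde u_m=u_m+b_m$ on $\tilde u_{m-1}+\cD$. By (a), $b_m-b_{m-1}$ is as small as we please. We may thus assume that $b_m\to b$. Put $\tilde\Phi=\Phi(\cdot-b)$ and
\[
\Psi_m=\tilde G_m-\tilde\Phi(\tilde u_m)-\ip{\tilde\Phi'(\tilde u_m)}{\cdot-\tilde u_m},\qquad g_m=\Psi_m'(\tilde u_m).
\]
The comparison of indices $l$ and $m$ involves only the perturbations made from step $\min(l,m)$ on. If these decrease fast enough, (b) gives
\begin{equation}\label{margin}
\Psi_l(\tilde u_l)-\Psi_m(\tilde u_l)\ge B_\Phi(u_l,u_m)+\tfrac12\eta_{\min(l,m)}\qquad(l\ne m).
\end{equation}
The $\Psi_m$ are uniformly Lipschitz. By (c), the Lipschitz constant of $\Psi_m-\ip{g_l}\cdot$ tends to $0$ when $\min(l,m)\to\infty$ and $u_l-u_m\to0$.

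Let $\varphi_0(r)$ be the supremum of $\Psi_m(\tilde u_l+y)-\Psi_l(\tilde u_l)-\ip{g_l}y$ over all $l,m$ and $\|y\|\le r$. Then $\varphi_0(r)\le Cr$, and we claim that $\varphi_0(r)=o(r)$ as $r\to0$. For $l\ne m$, the expression is positive only if the right side of \eqref{margin} is $O(r)$. This forces $\min(l,m)\to\infty$ and $u_l-u_m\to0$, so the expression is $o(r)$. The case of large $l=m$ is the same. The finitely many remaining cases follow from differentiability.

Hence $\varphi_0(r)\le\varphi(r):=\int_0^r\omega$ for an unbounded, concave, increasing modulus of continuity $\omega$. Let $\Psi$ be the convex envelope of
\[
x\mapsto\inf_l\big\{\Psi_l(\tilde u_l)+\ip{g_l}{x-\tilde u_l}+\varphi(\|x-\tilde u_l\|)\big\}.
\]
Then $\Psi\ge\Psi_m$, with equality at $\tilde u_m$. The function $f=\varphi(\|\cdot\|)$ satisfies $f(x+y)+f(x-y)-2f(x)\le\varphi(2\|y\|)$ \cite[Lemma 4.6]{ALM}. This inequality passes to infima and to convex envelopes. It implies that $\Psi'$ exists and is uniformly continuous \cite[Proposition 4.5]{ALM}.

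So $\cE=\tilde\Phi+\Psi$ is admissible. Moreover $\cE\ge\tilde G_m$, with equality at $\tilde u_m$. Therefore $\tilde u_m$ is the unique minimizer of $\cE$ on $\tilde u_{m-1}+\cD$.
\end{proof}

\section{Construction of a Divergent Greedy Sequence}

In this section no $\Sigma_k$ is norming, and $s>3$. Fix $0<\delta\le1/200$ with $s(\frac12-20\delta)>\frac32+4\delta$. We construct the data required by Lemma~\ref{glue}.

The iterates will follow a curve of unit vectors that are almost orthogonal to all atoms. Following it takes a long zigzag of atoms, and the convex hull of such a zigzag could offer better steps than the intended ones. To prevent this, three finite-dimensional components of the iterate act as \emph{counters}. Each counter moves between points near a sphere and never stops at the same point twice. A linear functional that exposes a resting counter separates the current part of the sequence from all other parts. The counters themselves are moved by minimizing auxiliary functions over all of $\cD$, so any local shortcut that exists is simply taken.

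\subsection{Subspaces and parameters}

\begin{lemma}
Let $W\subset\spn\cD$ be a finite-dimensional subspace and $\eps>0$. There is a unit vector $f\in W^\perp\cap\spn\cD$ with $|\ip fy|\le\eps\dist(y,W)$ for all $y\in\Sigma_3$.
\end{lemma}
\begin{proof}
Take $k$ with $W\subset\Sigma_k$, and a unit vector $g$ with $|\ip gy|\le\eps'\|y\|$ on $\Sigma_{k+3}$, where $\eps'$ is small. Then $\|g_W\|\le\eps'$, so some unit $f\in W^\perp\cap\spn\cD$ satisfies $\|f-g\|\le3\eps'$. For $y\in\Sigma_3$ we get $|\ip fy|=|\ip f{y-y_W}|\le4\eps'\|y-y_W\|$.
\end{proof}

We apply this lemma repeatedly, starting from $W_{-1}=\{0\}$. For $i=0,1,2$, choose a subspace $P_i\subset W_{i-1}^\perp\cap\spn\cD$, of finite dimension at least $1+3/\delta$, such that $\|y_{P_i}\|\le\dist(y,W_{i-1})/100$ on $\Sigma_3$. Then choose $W_i\supset W_{i-1}+P_i$ spanned by finitely many atoms. Write $A_i=W_i\ominus W_{i-1}=P_i\oplus O_i$. \emph{Counter $i$} is the $A_i$-component of the iterate.

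Next choose orthonormal vectors $f_1,f_2,\dots\in W_2^\perp\cap\spn\cD$ with $|\ip{f_j}y|\le2^{-j}\dist(y,W_2)/100$ on $\Sigma_3$. Let $Q$ be their closed span and $Z=(W_2\oplus Q)^\perp$. Let $H$ be the projection onto $Q\oplus Z$, and let $|y|_i$ be the norm of the component of $y$ in $O_i\oplus\dots\oplus O_2\oplus Z$. For $y\in\Sigma_3$,
\begin{equation}\label{deep}
\|y_{P_i}\|\le\tfrac1{10}|y|_i,\qquad\dist(y,W_{i-1})\le2|y|_i,\qquad\|Hy\|\le2\|y_Z\|.
\end{equation}
Define $\gamma(j+x)=\cos(\pi x/2)f_j+\sin(\pi x/2)f_{j+1}$ for $0\le x\le1$. Then
\begin{equation}\label{gamma}
|\ip{\gamma(T)}y|\le2^{-T}\|y_Z\|\qquad(y\in\Sigma_3).
\end{equation}
Expanding the $f_j$ in atoms, we can write $\gamma(T)=\sum_kc_k(T)Hw_k$, with unit atoms $w_k\notin W_2$. On each bounded interval only finitely many $c_k$ are nonzero, and they are Lipschitz.

\paragraph{Legs and constants.}
The steps are grouped into \emph{legs} $n=n_0,n_0+1,\dots$, where $n_0\equiv3\pmod4$ is large. Leg $n$ moves counter $i(n)$, which is $0$ for even $n$, $1$ for $n\equiv1$, and $2$ for $n\equiv3\pmod4$. It takes place near a point $\gamma_n=\gamma(T_n)$. We put $K_n=2^{-T_n}$.

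The constants $c,C$ and the small parameters $\theta,\beta,\eps$ of leg $n$ depend on $n$ only through $\lfloor T_n\rfloor$, by way of the finitely many $w_k$ and $c_k$ that occur on $[1,\lfloor T_n\rfloor+3]$. They are chosen in the order $\theta,\beta,\eps$, and $c,C$ never depend on $\eps$. We take $\eps$ small also relative to the constants for the next value of $\lfloor T_n\rfloor$.

Let $B(T)\ge2^T$ be a nondecreasing bound for all these constants and their reciprocals up to parameter $T$. It should also bound the number and the total Lipschitz constant of the $c_k$, and the factor lost by halving in Lemma~\ref{leg}. This function does not depend on the sequence $(T_n)$, which we now define. Set $T_{n_0}=1$, and
\[
T_{n+1}-T_n=1/n\ \text{ if }B(T_n+5)\le\log n,\qquad T_{n+1}-T_n=1/(n\log^2n)\ \text{ otherwise}.
\]
Then $T_n\to\infty$ and $B(T_n+3)\le\log n$. So all constants, and $K_n$, are $n^{o(1)}$. We write $A\ll A'$ if $A\le n^{-\eta}A'$ for an $\eta>0$ that depends only on $\delta$ and $s$. Such a gain beats every constant once $n_0$ is large.

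\paragraph{The atoms that follow the curve.}
We keep approximate coefficients $\tilde c_k$, initially $c_k(1)$. For each $n$ with $i(n)=2$, choose $k$ that maximizes $|c_k(T_n)-\tilde c_k|$, among the $k$ that have occurred so far. Let $\alpha_n=c_k(T_n)-\tilde c_k$, call $w=w_k$ the atom of leg $n$, and reset $\tilde c_k=c_k(T_n)$. The $\ell_1$ error satisfies $x_{n+4}\le(1-1/\log n)x_n+4(\log n)/n$. By induction,
\begin{equation}\label{track}
|\alpha_n|\le\sum_k|c_k(T_n)-\tilde c_k|\le(\log n)^3/n.
\end{equation}

\paragraph{Scales.}
In leg $n$ we use the following radii $\rho_i$, amplitudes $\lambda_i$ and slopes $\tau_i$:
\[
\begin{array}{c|ccc}
i&\rho_i&\lambda_i&\tau_i\\\hline
0&n^{-1/2+20\delta}&n^{-3/2-2\delta}&n^{-1-18\delta}\\
1&n^{-1/2+12\delta}&n^{-3/2}&n^{-1/2-8\delta}\\
2&n^{-1+2\delta}&n^{-3/2}&K_n
\end{array}
\]
Put $\kappa_i^0=n^{-2\delta}\lambda_i/\rho_i$, $a=n^{-3}$ and $a_0=n^{-20}$. Let $\mu^*_n=n^{-3/2-5\delta}$ for odd $n$ and $\mu_n^*=n^{-3}$ for even $n$. Finally let $b_n=\mu^*_{n-1}a/\lambda_{i(n)}$. One checks that $a_0\ll b_n\ll a$ and
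\begin{gather}
n^{4\delta}\lambda_i\le\tau_i\rho_i,\qquad\tau_0\ll\kappa_1^0,\qquad\tau_1\ll\kappa_2^0,\label{rel1}\\
\tau_{i-1}\rho_i\ll\mu_n^*\quad\text{and}\quad\lambda_0\rho_i/\rho_0\ll\mu^*_n\qquad(n\text{ odd},\ i=1,2),\label{rel2}\\
\tau_{i(n+1)}\rho_{i(n+1)}b_{n+1}\ll\lambda_{i(n)}n^{-\delta/2}a.\label{rel3}
\end{gather}
Scales of neighbouring legs differ by a factor tending to $1$, which we absorb in the constants.

The \emph{target} of leg $n$ is $q_n=\rho_{i(n)}\nu_n$, where $\nu_n\in P_{i(n)}$ is a unit vector. For each counter, we place the successive $\nu_n$ alternately in two fixed antipodal caps of radius $1/100$. We also keep $\nu_n$ at distance at least $n^{-\delta/2}$ from all earlier ones. This is possible because the forbidden set has measure $O(n\cdot n^{-3/2})$. Targets are chosen for all $n\ge n_0-4$, and we start from
\[
u_0=q_{n_0-4}+q_{n_0-2}+q_{n_0-1}+\gamma(1).
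\]

\subsection{The steps}

The last step of a leg is its \emph{junction}, and the others are \emph{ordinary}. Each step $m$ will be assigned an energy drop $\Delta_m>0$. We put $e_m=-(\Delta_1+\dots+\Delta_m)$.

\paragraph{Guides.}
Consider leg $n$, with $i=i(n)$, $\lambda=\lambda_i$ and $b=b_n$. Let $u^-$ be the point just before the junction of leg $n-1$, or $u_0$ if $n=n_0$. Let $V=A_i$ if $i\le1$, and $V=A_2\oplus\RR w_Z$ if $i=2$. Let $\Pi$ be the projection onto $V$. Define $L>0$ and a unit vector $\chi$ by
\[
L\chi=q_n-u^-_{A_i}\quad(i\le1),\qquad L\chi=q_n-u^-_{A_2}+\alpha_nw_Z\quad(i=2).
\]
Lemmas~\ref{leg} and~\ref{rest} below are proved together, by induction on the steps. They show that the distance from $u^-_{A_i}$ to the previous target of counter $i$ is $\ll\rho_i$. Hence $\rho_i\le L\le3\rho_i$ and $\|\chi-\nu_n\|\le1/20$.

For $x\in\X$ write $\Pi(x-u^-)=L(t\chi+y)$ with $y\perp\chi$, and put $Y=\|y\|/\theta$. The \emph{guide} of leg $n$ is the convex function
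\[
F=F_n=d_0+d_1-t,\qquad d_0=\sqrt{a_0^2+t^2+Y^2},\qquad d_1=\sqrt{(1-t)^2+Y^2}.
\]
We also put $h=\min(d_0,d_1)$. Directly from the definition,
\begin{equation}\label{elem}
F\ge\max(d_1,\,1-2t+Y),\qquad|F-1|\le3d_0,\qquad F\le4d_1+a_0.
\end{equation}

\paragraph{Locks.}
At an ordinary step of leg $n$, the two counters other than $i(n)$ are \emph{locked}. At its junction, only the counter other than $i(n)$ and $i(n+1)$ is locked. A locked counter $k$ has a slope $\kappa_k=\kappa_{k,m}$. This is the \emph{full} slope $\tau_k$, except when $k=i(n-1)$ and $n>n_0$. In that case, with $J$ the junction of leg $n-1$,
\[
\kappa_{k,m}=\min\big\{\tau_k,\ \kappa^0_k\sqrt{S_{m-1}/\Delta_J}\big\},\qquad S_m=\Delta_J+\dots+\Delta_m.
\]
Let $|y|_3=\dist(y_Z,\RR w_Z)$, where $w$ is the atom of the latest leg that moves counter $2$. The new atom is used already at the junction preceding such a leg. We regard the index $3$ as always locked, with $\kappa_3=\tau_3=K_n$. The penalty at step $m$ is the seminorm
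\[
\cN_m(y)=\sum_{k\text{ locked}}\kappa_k|y|_k.
\]

\paragraph{Choice of the step.}
Let $u=u_{m-1}$ and $h=h(u)$. Each step has a multiplier $\mu_m$. Let $\mu_m^-$ be the multiplier of the previous step of the leg, or $\lambda$ at the first step.

If $F(u)>a$, the step is ordinary. Put
\[
v(\mu)=h^{-1}\sup_{z\in\cD}\big[F(u)-F(u+z)-\cN_m(z)/\mu\big].
\]
Start from $\mu=(1-\beta)^2\mu_m^-$, and halve $\mu$ as long as $v(2\mu)-v(\mu)>\eps$. The result is $\mu_m$. Set $\Theta(z)=\mu_mF(u+z)+\cN_m(z)$.

If $F(u)\le a$, the step is the junction. Marking the data of leg $n+1$ by a plus sign, set $\mu_m=\mu_n^*$ and $\Theta(z)=\mu_mF(u+z)+\lambda^+F^+(u+z)+\cN_m(z)$.

In both cases $\Theta$ is continuous and nonnegative on the complete metric space $\cD$. Ekeland's principle \cite{Ek} gives $z_m\in\cD$ such that
\begin{equation}\label{ekeland}
\Theta(z_m)\le\inf_\cD\Theta+\eps\mu_mh,\qquad\Theta(z)\ge\Theta(z_m)-n^{-100}\|z-z_m\|\quad(z\in\cD).
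\end{equation}
We set $u_m=u+z_m$ and $\Delta_m=(1-\beta)\mu_m^-\big(F(u_{m-1})-F(u_m)\big)$.

\begin{lemma}\label{leg}
For suitable $\theta\le1/1024$ and $\beta$, and small $\eps$, every leg has the following properties.
\begin{enumerate}
\item[(a)] Each step lowers $F$ by an amount between $ch$ and $Ch$. It satisfies $\|\Pi z_m\|\le CLh$ and $\cN_m(z_m)\le C\eps\Delta_m$. At ordinary steps, $F(u_m)\ge F(u_{m-1})/4$.
\item[(b)] The leg has at most $C\log n$ steps, and $\lambda n^{-\delta/2}\le\mu_m^-\le\lambda$.
\item[(c)] At its start $|t|+Y\le Cb$, and at its end $|1-t|+Y\le Ca$. Throughout, $Y\le2t+Cb$ and $Y\le2(1-t)+Ca$.
\item[(d)] Its junction $J$ satisfies $|z_J|_{i^+}\le CL^+b^+$ and $\tau_{i^+}L^+b^+\ll\Delta_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound at the start of the leg is trivial for $n=n_0$. Otherwise it comes from the preceding junction, treated at the end of this proof.

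\emph{Length of a step.} Suppose that $z\in\cD$ changes $(t,y,Y)$ into $(t',y',Y')$. From \eqref{deep}, $\|\chi-\nu_n\|\le1/20$ and $|z|_i\le\|\Pi z\|+|z|_{i+1}$, we get
\begin{equation}\label{axial}
|t'-t|\le\|y'-y\|+|z|_{i+1}/L.
\end{equation}
At an ordinary step, let $\mu\le2\lambda$, and suppose that $\varpi=\cN_m(z)/\mu$ satisfies $F(u+z)+\varpi\le F(u)$. By \eqref{rel1}, $|z|_{i+1}/L\le\theta\varpi$, so $|t'-t|\le\theta(Y+Y'+\varpi)$. By \eqref{elem},
\[
Y'+\varpi\le F(u)\le5d_1,\qquad Y'+\varpi\le5d_0+2|t'-t|.
\]
These inequalities give $Y+Y'+\varpi\le7h$, and
\begin{equation}\label{short}
|t'-t|\le2\theta F(u),\qquad\|\Pi z\|\le Lh.
\end{equation}

\emph{Available descent.} Choose finitely many \emph{test atoms} $x$, with $\|\Pi x\|=1$, whose projections span $V$. We take them in $W_i$, together with a multiple of $w$ if $i=2$. There is $c_1\in(0,1]$ such that each unit vector of $V$ has inner product at least $c_1$ with some $\pm\Pi x$. Put $\theta=c_1^2/1024$.

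The seminorms $|\cdot|_k$ with $k>i$ vanish on test atoms. By \eqref{rel2}, a multiple $z$ of a test atom therefore satisfies $\cN_m(z)\ll\mu_n^*\|\Pi z\|/L$.

Regard $F$ as a function of $t\chi+y$, and suppose that $F\ge a/4$. Since $F(\chi)\le a_0$, convexity and \eqref{elem} show that its gradient has norm at least $1/2$. Its Hessian is at most $C/h$ on the ball of radius $\theta h/2$. So a test step with $\|\Pi z\|\le Lh$ lowers $F$ by $ch$, at negligible penalty as long as $\mu_m\ge\mu_n^*$. By \eqref{ekeland}, an ordinary step then lowers $F$ by at least $ch$. By \eqref{short}, it lowers $F$ by at most $Ch$.

\emph{Halvings.} Since $\cD$ is a cone, \eqref{short} allows us to write
\[
v(\mu)=\mathcal V(\psi,\cP):=\sup\{\psi(\Pi z)-\cP(z):z\in\cD,\ \|\Pi z\|\le1\},\qquad\cP=L\cN_m/\mu.
\]
Here $\psi$ is a $C$-Lipschitz function on the unit ball of $V$, with $\psi(0)=0$. Such functions are covered by finitely many uniform balls of radius $\eps/4$, centered at functions of the same kind.

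A halving occurs when $\mathcal V(\psi,\cP/2)-\mathcal V(\psi,\cP)>\eps$. The same difference then exceeds $\eps/2$ for the center $\psi_0$ of a ball containing $\psi$. Within a leg, $\cP$ only increases, and it at least doubles from one halving to the next. As $\mathcal V(\psi_0,\cdot)$ is decreasing with values in $[0,C]$, each center is used at most $2C/\eps$ times. So the total number of halvings in a leg is bounded in terms of $C$, $\eps$ and $\dim V$. This is the factor included in $B(T)$.

When the halving stops, \eqref{ekeland} gives
\[
\frac{\cN_m(z_m)}{2\mu_mh}\le v(2\mu_m)-v(\mu_m)+\eps\le2\eps.
\]
Hence $\cN_m(z_m)\le C\eps\Delta_m$.

\emph{Duration.} By \eqref{elem}, $h\ge c\min(F,\,a_0+|F-1|)$. So $F$ falls below $a$ in at most $C\log n$ steps. Choose $\beta$ with $(1-\beta)^{2C\log n}\ge n^{-\delta/4}$. All ordinary multipliers are then at least $\lambda n^{-\delta/2}$. This justifies, by induction, the assumption $\mu_m\ge\mu_n^*$, and it proves (b).

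\emph{The cones.} We have $F\le1+Cb$ throughout. Hence $t\ge-Cb$ and $Y\le d_0=F-d_1+t\le2t+Cb$.

We claim that ordinary steps preserve the inequality $1-t\ge F/2$, which holds at the start. If $Y\le F/8$, then $F\le(1-t)+2Y+a_0+2\max(-t,0)$ gives $1-t\ge0.7F$. The claim follows from \eqref{short}.

If $Y>F/8$, take a test step of length $c_1\|y\|$ in the variable $t\chi+y$. It multiplies $Y^2$ by at most $1-c_1^2$, and changes $t$ by at most $\theta F$. It therefore lowers $F$ by at least $(c_1^2/128-3\theta)F=5\theta F$. For small $\eps$ the actual step gives $F'\le(1-4\theta)F$. By \eqref{short}, $1-t'\ge(\frac12-2\theta)F\ge F'/2$.

The claim gives $Y\le F\le2(1-t)$. It also gives $F'\ge1-t'\ge F/4$.

\emph{The junction.} Now $a/4\le F(u)\le a$, and $h$ is comparable to $a$. Write $\mu^*=\mu_n^*$. The test step changes $\lambda^+F^+$ by an amount $\ll\mu^*a$. Indeed, it does not change $F^+$ if $i=0$, and \eqref{rel2} applies otherwise. Hence $z=z_J$ satisfies $\Theta(z)\le\Theta(0)-c\mu^*a$.

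Put $M=\mu^*a+\mu^*F(u+z)+\cN_J(z)$. We claim that
\begin{equation}\label{next}
\lambda^+|z|_{i^++1}/L^+\ll M.
\end{equation}
If the index $i^++1$ is locked, this follows from \eqref{rel1}. Otherwise $(i,i^+)=(1,0)$. Then $|z|_1\le L(F(u)+F(u+z))+|z|_2$, and we use \eqref{rel2}.

We have $F^+(u)=1+a_0^+$. Apply \eqref{elem} and \eqref{axial} to $F^+$, and use \eqref{next}. This yields
\[
\mu^*F(u+z)+\cN_J(z)+\tfrac12\lambda^+Y^+\le\mu^*(F(u)-ca)+M',\qquad M'\ll M.
\]
Thus $M\le3\mu^*a$, the guide $F$ drops by at least $ca/2$, and $\cN_J(z)\le\mu^*a\ll\Delta_J$. We also get $|t^+|+Y^+\le Cb^+$, and with \eqref{next} this gives $|z|_{i^+}\le CL^+b^+$. The last assertion of (d) is \eqref{rel3}. Finally $d_1\le F\le a$ at the end of the leg, which completes (a) and (c).
\end{proof}

The total drop in leg $n$ is at most $2\lambda_{i(n)}$, and each $\Delta_m\ge n^{-22}$. If $F(u_{m-1})\le1/2$, then $S_{m-1}/\Delta_J\ge n^2$, whereas $\tau_k/\kappa_k^0\le n$. So \emph{all locks have full slope once $F\le1/2$}, and in particular at junctions.

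A \emph{rest period} of counter $k$ is a maximal run of steps outside the legs that move it. Its last step is a junction, at which we set $\kappa_k=\tau_k$ by convention. By Lemma~\ref{leg}(a) and (d), every step $r$ of a rest period satisfies
\begin{equation}\label{residual}
\kappa_{k,r}|z_r|_k\le C\eps\Delta_r.
\end{equation}

\begin{lemma}\label{rest}
Let $k\in\{0,1,2\}$.
\begin{enumerate}
\item[(a)] If the steps $l+1,\dots,m$ lie in one rest period of counter $k$, then
\[
\kappa_{k,m}\sum_{l<r\le m}|z_r|_k\le C\eps(e_l-e_m).
\]
In particular, over a whole rest period, $\sum|z_r|_k\le Cn^{-3/2}/\tau_k\ll\rho_k$.
\item[(b)] If $m$ lies in the rest period that follows the junction $J$, then $\kappa_{k,m}\rho_ka\ll e_{J-1}-e_m$.
\item[(c)] Every step satisfies $|z_r|_k\le Cn^{2\delta}\rho_k\Delta_r/\lambda_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Steps with full slope are covered by \eqref{residual}. The others lie in the leg after $J$. Let $m'$ be the smaller of $m$ and the junction of that leg.

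In that leg $h$ grows by at most a factor $C$ per step, and the multipliers decrease. Also $\Delta_{J+1}\le C\mu^*a\le\Delta_J$, where $\mu^*$ is the multiplier of $J$. Hence $S_r\le CS_{r-1}$, and so $\kappa_{k,m}\le C\kappa_{k,r}\sqrt{S_{m'}/S_r}$. It remains to use \eqref{residual} and
\[
\sqrt{S_{m'}}\sum_{l<r\le m'}\frac{\Delta_r}{\sqrt{S_r}}\le2\sqrt{S_{m'}}\big(\sqrt{S_{m'}}-\sqrt{S_l}\big)\le2(S_{m'}-S_l).
\]

(b) We have $\kappa_k^0\rho_ka=n^{-2\delta}\lambda_ka\ll\Delta_J$, and $\kappa_{k,m}\le2\kappa^0_k\sqrt{S_{m'}/\Delta_J}$.

(c) In a rest period, use \eqref{residual} and $\kappa_k\ge\kappa_k^0$. In a leg that moves counter $k$, use $|z|_k\le\|\Pi z\|+|z|_{k+1}$, Lemma~\ref{leg} and \eqref{rel1}.
\end{proof}

By \eqref{deep}, part (a) shows that a resting counter stays within $Cn^{-3/2}/\tau_k$ of its last target. This closes the induction announced in the definition of the guides.

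For a step $l$, put $\xi_k(l)=\max(0,\min(t,1-t))$, evaluated at $u_l$, if the leg of $l$ moves counter $k$. Otherwise put $\xi_k(l)=0$.

\begin{lemma}\label{position}
Let step $l$ lie in leg $n$.
\begin{enumerate}
\item[(a)] At rest, $(u_l)_{A_k}$ is within $Cn^{-3/2}/\tau_k$ of the last target $q$. In motion, it is within $6\theta\rho_k\xi_k(l)+Cn^{-3/2}/\tau_k$ of $(1-t)q+tq_n$, with $t$ truncated to $[0,1]$.
\item[(b)] We have $Hu_l=\gamma_n+R_l+\alpha Hw+O(n^{-1+o(1)})$, where $|\alpha|\,\|w_Z\|\le6\theta\rho_2\xi_2(l)$. The vector $R_l$ varies by at most $n^{-3/2+o(1)}$ during leg $n$.
\end{enumerate}
Consequently $R_l$ has a limit $R$, and $\|u_l-R-\gamma_n\|\le C\rho_0$.
\end{lemma}

\begin{proof}
Part (a) follows from Lemmas~\ref{leg}(c) and~\ref{rest}(a).

For (b), the steps in rest periods of counter $2$ satisfy $\|Hz_r\|\le2|z_r|_2$, and we add them to $R_l$. In a leg that moves counter $2$, write
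\begin{equation}\label{split}
z_r=x_rw+z_r',\qquad x_r\in\RR,\quad z'_r\in\Sigma_2,\quad(z_r')_Z\perp w_Z,\quad\|(z_r')_Z\|=|z_r|_3.
\end{equation}
Then $\|Hz_r'\|\le2|z_r|_3\le C\eps\Delta_r/K_n$, and we add these terms to $R_l$ too.

The partial sums of $x_rw_Z$ are read off from $\Pi u_l$. They equal $t\alpha_nw_Z$ up to an error $L\|y\|+CLb$. At the end of the leg they equal $\alpha_nw_Z$ up to $CLa$, and this last error also goes into $R_l$. Now apply \eqref{track} and Lemma~\ref{leg}(c).
\end{proof}

\subsection{The convex functions}

For a step $m$ of leg $n$, put $\Gamma_m(x)=\mu_m(F_n(x)-F_n(u_m))$. If $m$ is the junction, add the term $\lambda^+(F^+(x)-F^+(u_m))$. For each locked counter $k\le2$, let $\nu$ be the direction of its last target, and put
\[
\Lambda_k(v)=\kappa_k\big(\ip\nu v+2|v|_k\big).
\]
Also put
\[
\Lambda_3(v)=\ip{\tilde\gamma}v+2K_n|v|_3,\qquad\tilde\gamma=\gamma_n-\frac{\ip{\gamma_n}w}{\|w_Z\|^2}\,w_Z.
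\]
We define
\[
G_m(x)=e_m+\Gamma_m(x)+\sum_{k\text{ locked}}\Lambda_k(x-u_m)+2n^{-100}\|x-u_m\|.
\]

By \eqref{gamma}, $\|\tilde\gamma-\gamma_n\|\le K_n$. For $y\in\Sigma_2$ and $x=\ip y{w_Z}/\|w_Z\|^2$, we have $\ip{\tilde\gamma}y=\ip{\gamma_n}{y-xw}$. Hence
\begin{equation}\label{tilde}
|\ip{\tilde\gamma}y|\le K_n|y|_3\qquad(y\in\Sigma_2).
\end{equation}
Together with \eqref{deep}, this shows that $\sum_k\Lambda_k\ge\cN_m$ on $\Sigma_2$. By \eqref{ekeland} and the triangle inequality for $\cN_m$, condition (a) of Lemma~\ref{glue} holds with $c_m=n^{-100}$. Condition (c) holds too, because $K_n$, $\tau_k$, $C\lambda_k/\rho_k$ and $u_m-R-\gamma_n$ all tend to $0$.

It remains to verify (b). We take $\Phi$ as in \eqref{Phi}, with our $Q$ and $R$, and with $c_*$ small in terms of $s$. Let $l$ and $m$ lie in legs numbered at least $n_*$, and let $v=u_l-u_m$. Then Lemma~\ref{position} and Taylor's formula give
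\begin{equation}\label{breg}
2B_\Phi(u_l,u_m)\le\tfrac1{32}\|v_Q\|^2+n_*^{o(1)}\rho_0(n_*)^{s-2}\|v_{Q^\perp}\|^2.
\end{equation}

To each odd $N$ we attach the junction of leg $N-1$, all steps of leg $N$, and the ordinary steps of leg $N+1$. Fix a step $m$ attached to $N$, and let $j\in\{1,2\}$ be the counter moved by the legs $N\pm2$. \emph{Counter $j$ is locked with full slope at step $m$.} We call $l$ \emph{near} $m$ if it lies in one of the legs $N-2,\dots,N+2$.

\begin{proposition}\label{near}
If $l\ne m$ is near $m$, then $e_l-G_m(u_l)\ge2B_\Phi(u_l,u_m)+n^{-23}$.
\end{proposition}

\begin{proof}
Let $\Omega=|e_l-e_m|\ge n^{-22}$. This is the sum of the $\Delta_r$ over the steps between $u_l$ and $u_m$. Let $\Omega'$ be the sum of those $\Delta_r$, with $m<r\le l$, whose leg moves a counter that is locked with full slope at step $m$. We write $\beta$ for its smallest value in the five legs.

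\emph{The locks.} We first show that
\begin{equation}\label{locks}
\sum_{k\text{ locked}}\Lambda_k(u_l-u_m)\le C\eps\Omega-n^{3\delta}\Omega'.
\end{equation}
Each $\Lambda_k$ is subadditive, so we may split $u_l-u_m$ into pieces. Let $k\le2$. The steps in the same rest period as $m$ contribute at most $C\eps\Omega$. This follows from \eqref{deep}, with Lemma~\ref{rest}(a) for past steps and \eqref{residual} for future steps.

At most one leg that moves counter $k$ meets the steps between $u_l$ and $u_m$. Let $v$ be the piece of $u_l-u_m$ in that leg, and let $t$ be the coordinate of the end of this piece that is farther from $u_m$. We have $|\chi|_k\le1/20$. We also have $\ip\nu\chi\le-0.9$ for a future leg and $\ip\nu\chi\ge0.9$ for a past leg. By Lemma~\ref{leg}(c),
\begin{equation}\label{cone}
\ip\nu v+5|\Pi v|_k\le\begin{cases}-Lt/2+CLb&(l>m),\\-L(1-t)/2+CLa&(l<m).\end{cases}
\end{equation}
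After multiplication by $\kappa_k$, the terms $CLb$ and $CLa$ are $\ll\Omega$, by Lemmas~\ref{leg}(d) and~\ref{rest}(b).

Next, $|v|_k\le|\Pi v|_k+\sum|z_r|_{k+1}$. By \eqref{rel1}, \eqref{residual} and Lemma~\ref{leg}(a), $\kappa_k\sum|z_r|_{k+1}\le C\eps\Omega$. If $l$ lies beyond this leg, the remaining steps contribute $\ll\kappa_k\rho_k$ by Lemma~\ref{rest}(a). This is absorbed by \eqref{cone}, since the whole leg has then been traversed. The drop in a future piece is at most $\lambda_k(t+Cb)$, and $\tau_kL\ge n^{4\delta}\lambda_k/2$. This gives the term $-n^{3\delta}\Omega'$.

For $\Lambda_3$, \eqref{tilde} bounds the contribution of a step by $3K_n|z_r|_3$. This is at most $C\eps\Delta_r$ if step $r$ uses the same atom $w$ as step $m$. The same bound holds if $\kappa_{2,r}=\tau_2$, because $|\cdot|_3\le|\cdot|_2$. These two cases cover all steps except those of leg $N+2$ when $j=2$. For that leg, \eqref{split} and \eqref{tilde} bound the contribution by $3K_n|\Pi v|_2+C\eps\Omega$. The coefficient $5$ in \eqref{cone} leaves room for it. This proves \eqref{locks}.

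\emph{The guides.} Consider a guide that occurs in $\Gamma_m$ with multiplier $\mu$, and a step $r$ of that guide's own leg. If $r>m$, then $\mu\ge\mu_r^-$. If $r\le m$, then $\mu\le(1-\beta)^2\mu_r^-$. So the contribution of step $r$ to $\Gamma_m(u_l)$ is at most
\begin{equation}\label{own}
-(1+\beta)\Delta_r\quad(r>m),\qquad(1-\beta)\Delta_r\quad(r\le m).
\end{equation}
In a rest period of its counter $k$, a step changes this term by at most $C\mu|z_r|_k/\rho_k$. We distinguish two cases.

Suppose first that $\Omega\ge n^{-3/2-\delta}$. The guides of even legs, and the drops in even legs, are $O(\lambda_0)\ll\Omega$. By Lemma~\ref{rest}(a), the contribution of $F_N$ outside leg $N$ is $\ll\Omega$ too. The steps of leg $N$ are covered by \eqref{own}, unless $m$ lies in leg $N+1$, in which case they are past steps and $F_N$ does not occur. The steps of leg $N+2$ are counted in $\Omega'$.

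Suppose now that $\Omega<n^{-3/2-\delta}$. The steps between $u_l$ and $u_m$ then cannot run from a point with $F_N\ge1/8$ to the end of leg $N$. So each guide meets only its own leg and the two adjacent rest periods. Moreover, if $m$ is an ordinary step of leg $N$ and $l$ lies beyond that leg, then counter $0$ has full slope at step $m$. Hence every future step is covered by \eqref{own} or counted in $\Omega'$.

In this second case, the rest period before a guide's leg contributes at most $C\eps\Omega$, by Lemma~\ref{rest}(a) and \eqref{rel1}. A step after its leg contributes at most $C(\mu/\lambda_k)n^{2\delta}\Delta_r$, by Lemma~\ref{rest}(c). If $\mu$ is a junction multiplier $\mu^*$, this is $\ll\Delta_r$. Otherwise the step is counted in $\Omega'$, and \eqref{locks} absorbs the contribution.

In both cases, for small $\eps$,
\[
G_m(u_l)-e_m\le-(1+\beta/2)\Omega\quad(l>m),\qquad G_m(u_l)-e_m\le(1-\beta/2)\Omega\quad(l<m).
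\]
That is, $e_l-G_m(u_l)\ge\beta\Omega/2$.

\emph{The term $B_\Phi$.} Let $v=u_l-u_m$. By Lemma~\ref{position}, $\|v_Q\|\le C\rho_2$ and $\|v\|\le C\rho_0$. By \eqref{deep} and Lemma~\ref{rest}(c), $\|v_Q\|\le Cn^{2\delta}\rho_2\Omega/\lambda_2$ and $\|v\|\le Cn^{2\delta}\rho_0\Omega/\lambda_0$. Hence \eqref{breg} is at most
\[
n^{2\delta+o(1)}\big(\rho_2^2/\lambda_2+\rho_0^s/\lambda_0\big)\Omega.
\]
This is $\ll\Omega$ by the choice of $\delta$.
\end{proof}

\begin{proposition}\label{far}
Let $m$ lie in leg $n$, let $l$ lie in leg $n'$, and suppose that $l$ is not near $m$. Then $e_l-G_m(u_l)\ge2B_\Phi(u_l,u_m)+\min(n,n')^{-2}$.
\end{proposition}

\begin{proof}
Put $v=u_l-u_m$ and $g=\|\gamma_n-\gamma_{n'}\|$, so that $\ip{\gamma_n}{\gamma_{n'}-\gamma_n}=-g^2/2$.

Suppose first that $n'\notin[n/2,2n]$, and let $n_*=\min(n,n')$. Then $g\ge n_*^{-o(1)}$. By Lemma~\ref{position}, $v=\gamma_{n'}-\gamma_n+O(n_*^{-1/4})$. Apart from $\ip{\gamma_n}v$ and the last term, $G_m(u_l)-e_m$ is a Lipschitz function of $v_{Q^\perp}$ that vanishes at $0$, with a uniformly bounded Lipschitz constant. Also $|e_l-e_m|=O(n_*^{-1/2})$. Thus $e_l-G_m(u_l)\ge g^2/2-O(n_*^{-1/4})$, and \eqref{breg} finishes this case.

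Now let $n/2\le n'\le2n$. Write $\mathsf E$ for any quantity bounded by
\[
n^{-1+o(1)}+|n-n'|\,n^{-3/2+o(1)}.
\]
By Lemma~\ref{position}, the terms $e_m-e_l$, $\Gamma_m(u_l)$ and $\Lambda_0(v)$ are of this kind. The same lemma gives $\|v_Z\|\le12\theta\rho_2(\xi_2(l)+\xi_2(m))+\mathsf E$. Together with \eqref{gamma}, it also gives
\[
\Lambda_3(v)\le\ip{\gamma_n}{Hv}+3K_n\|v_Z\|\le-\tfrac12g^2+\tfrac1{20}K_n\rho_2\big(\xi_2(l)+\xi_2(m)\big)+\mathsf E.
\]

Let $k\in\{1,2\}$ be locked at step $m$, with direction $\nu$. We apply Lemma~\ref{position}(a). Replacing the radii of all targets involved by $\rho_k(n)$ changes $\Lambda_k(v)$ by $\mathsf E$. Suppose that at step $l$ the counter is moving from direction $\nu'$ to direction $\nu''$. One of these lies in the cap opposite to $\nu$, so
\[
(1-t)\ip\nu{\nu'}+t\ip\nu{\nu''}-1\le-1.9\,\xi_k(l).
\]
If $k=j$, neither direction equals $\nu$, because $l$ is not near $m$. The left side is then also at most $-n^{-\delta}/3$. The same two bounds hold for a resting counter, with $\nu'=\nu''$.

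The remaining parts of $\Lambda_k(v)$ are at most $60\theta\kappa_k\rho_k\xi_k(l)+\mathsf E$. For $k=1$ we use here that $\tau_1|v|_2\le\mathsf E$. Averaging the two bounds when $k=j$, we obtain
\[
\Lambda_k(v)\le\mathsf E\quad(k\ne j),\qquad\Lambda_j(v)\le-\tau_j\rho_j\big(\tfrac12\xi_j(l)+\tfrac16n^{-\delta}\big)+\mathsf E.
\]
If $j=2$, then $\xi_2(m)=0$, and $\Lambda_2$ absorbs the term with $\xi_2(l)$ in $\Lambda_3$. If $j=1$, both terms with $\xi_2$ are absorbed, since $K_n\rho_2\ll\tau_1\rho_1n^{-\delta}$. In both cases,
\[
e_l-G_m(u_l)\ge\tfrac12g^2+n^{-1+\delta-o(1)}-\mathsf E.
\]
Finally, $g\ge|n-n'|\,n^{-1-o(1)}$, so $\mathsf E\le g^2/8+n^{-1+o(1)}$. By \eqref{breg} and Lemma~\ref{position}, $2B_\Phi(u_l,u_m)\le g^2/8+n^{-1+o(1)}$. The claim follows.
\end{proof}

\section{The Characterization}

\begin{theorem}\label{diverge}
Let $\cD$ be a dictionary in a real Hilbert space such that no $\Sigma_k$ is norming, and let $s>3$. There is an admissible functional $\cE$, elliptic of order $s$, whose greedy sequence over $\cD$ exists, is unique, and has no norm-convergent subsequence. In particular, $\lim_m\cE(u_m)>\min\cE$.
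\end{theorem}

\begin{proof}
We have checked conditions (a) and (c) of Lemma~\ref{glue}. Since $G_l(u_l)=e_l$, Propositions~\ref{near} and~\ref{far} give (b) with $\eta_m=n(m)^{-24}$, where $n(m)$ is the leg of step $m$. Let $(\tilde u_m)$ be the greedy sequence provided by that lemma.

By Lemma~\ref{position}, $\tilde u_m-\gamma_{n(m)}$ converges. The $\gamma_n$ are unit vectors that tend weakly to $0$, so $(\tilde u_m)$ has no convergent subsequence. By (B), convergence of the energies to the minimum would force convergence of the iterates.
\end{proof}

\begin{theorem}\label{main}
For a dictionary $\cD$ in a real Hilbert space $\X$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $k$ such that, for every admissible $\cE$, every greedy sequence over $\Sigma_k$ converges to the minimizer.
\item[(ii)] There is $k$ such that $\Sigma_k$ is norming.
\item[(iii)] There is $n$ such that $\dist(x,\Sigma_n)\le\|x\|/2$ for all $x\in\X$.
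\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{approx} gives the equivalence of (ii) and (iii), and Lemma~\ref{positive} shows that (ii) implies (i). If (ii) fails, then for each $k$ no finite sum of copies of $\Sigma_k$ is norming. Theorem~\ref{diverge}, applied to $\Sigma_k$, shows that (i) fails.
\end{proof}

\section{Examples of Dictionaries}\label{examples}

\subsection{Bases, tensors and neural networks}

\begin{proposition}
For each of the following dictionaries, and each $k$, the conclusion of Theorem~\ref{diverge} holds over $\Sigma_k$.
\begin{enumerate}
\item[(a)] The multiples of the vectors of an infinite orthonormal basis.
\item[(b)] The closure of the tensors of bounded CP, Tucker or tensor-train rank, in a Hilbert tensor product of two or more infinite-dimensional spaces.
\item[(c)] The closure in $L^2([0,1]^d)$ of the multiples of networks of a fixed architecture, with ReLU, logistic or $\tanh$ activation and unrestricted weights, provided that their span is dense.
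\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $x$ be the normalized sum of $N$ basis vectors. Then $|\ip xy|\le\sqrt{k/N}\,\|y\|$ on $\Sigma_k$.

(b) View tensors as matrices by separating the first factor. All atoms then have rank at most some $r$. A unit matrix $x$ with $N$ equal nonzero singular values satisfies $|\ip xy|\le\sqrt{rk/N}\,\|y\|$ on $\Sigma_k$.

(c) Suppose that some $\Sigma_k$ is norming. By Lemma~\ref{approx}, there is $n$ such that each Rademacher function $r_j$ is within $1/4$ of a sum $y_j$ of $n$ networks. The sets $\{y_j>0\}$ and $\{r_j>0\}$ differ by a set of measure at most $1/16$. So the sets $\{y_j>0\}$ are pairwise at $L^1$-distance at least $3/8$.

On the other hand, the positivity sets of networks of a fixed architecture with these activations have finite Vapnik--Chervonenkis dimension \cite[Chapter 8]{AB}. Every such class is totally bounded in $L^1$ of a probability measure \cite{Dud}. This is a contradiction.
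\end{proof}

\subsection{A non-norming dictionary that always converges}

The finite sums cannot be removed from Theorem~\ref{main}. Let $\X=\RR e_0\oplus\X_0$, with $\X_0$ separable and infinite-dimensional. Let $T$ be a compact, injective, self-adjoint operator on $\X_0$, and put
\[
\cD=\{te_0+Ta:\ \|a\|\le|t|\}.
\]
This is a weakly closed dictionary. It is not norming, because $T$ is compact.

\begin{proposition}
For every admissible $\cE$, every greedy sequence over $\cD$ converges to $u^*$.
\end{proposition}

\begin{proof}
The argument is a Fej\'er estimate, as for the proximal point method, but for an indefinite quadratic form. We may assume that $u^*$ is never reached. Write $u_m=x_me_0+Ta_m$, $t=x_m-x_{m-1}\ne0$ and $\cE'(u_m)=g_0e_0+g$.

The step minimizes over a convex half of $\cD$. The optimality conditions are
\[
g_0=\operatorname{sign}(t)\|Tg\|\ne0,\qquad a_m-a_{m-1}=-|t|\,Tg/\|Tg\|.
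\]
Suppose that $\lim\cE(u_m)>\min\cE$. Then some $v=xe_0+Ta$ satisfies $\ip{\cE'(u_m)}{u_m-v}\ge\cE(u_m)-\cE(v)\ge c>0$ for all $m$. For $J_m=\|a_m-a\|^2-(x_m-x)^2$, expanding the squares gives
\[
J_{m-1}-J_m=\frac{2|t|}{\|Tg\|}\ip{\cE'(u_m)}{u_m-v}>0.
\]
Since $(x_m)$ is bounded, so is $(a_m)$. Then $c\le C(|g_0|+\|Tg\|)\le C'\sigma(u_m)$, which contradicts Lemma~\ref{positive}.
\end{proof}

\subsection{A lacunary dictionary and H\"older derivatives}

Condition (U) cannot be replaced by (A) in Theorem~\ref{main}. In $\ell^2$, let
\[
\cD=\{t(\omega_jx^j)_{j\ge0}:\ t\in\RR,\ \tfrac12\le x\le1\},
\]
with weights defined as follows. Put $\omega_0=1$. Given $\omega_0,\dots,\omega_j$, choose $C_j\ge2^j$ such that
\[
\|(g_0,\dots,g_j)\|\le C_j\max_{1/2\le x\le1}\Big|\sum_{i\le j}g_i\omega_ix^i\Big|
\]
for all $g$, and put $\omega_{j+1}=\min(\omega_j/2,\,C_j^{-j})$. The cone $\cD$ is weakly closed, and its span is dense by analyticity.

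\begin{proposition}
No $\Sigma_k$ is norming. Nevertheless, every greedy sequence over $\cD$ converges to $u^*$ whenever $\cE$ satisfies \textup{(A)} and \textup{(B)}.
\end{proposition}

\begin{proof}
A nonzero exponential sum with $k$ terms has fewer than $k$ real zeros. Consider the unit vector with $2N$ alternating coordinates of equal size. A sum of $k$ atoms can match its signs on fewer than $k$ of the $N$ consecutive pairs. So its squared distance from $\Sigma_k$ is at least $\frac12-\frac k{2N}$, and (iii) of Theorem~\ref{main} fails.

Under (A), each step lowers $\cE$ by at least $c\,\sigma(u_m)^{1+1/p}$ \cite[Proposition 3.1]{BBF}. Let $M=\lceil\omega_{j+1}^{-1/2}\rceil$. Then $\sigma(u_m)\le CM^{-p/(p+1)}$ for some $m\le M$.

For this $m$, the first $j+1$ coordinates of $\cE'(u_m)$ have norm at most $CC_j(\sigma(u_m)+\omega_{j+1})$. The remaining coordinates of $u_m$ have norm at most $CM\omega_{j+1}$. Both bounds tend to $0$ as $j\to\infty$, and so does the tail of $u^*$. Hence $\cE(u_m)-\cE(u^*)\le\ip{\cE'(u_m)}{u_m-u^*}\to0$ along these indices. Monotonicity and (B) complete the proof.
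\end{proof}

\begin{thebibliography}{99}
\bibitem{AO} J.~M. Almira and T.~Oikhberg, \emph{Approximation schemes satisfying Shapiro's theorem}, J. Approx. Theory 164 (2012); arXiv:1003.3411.
\bibitem{AB} M.~Anthony and P.~L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.
\bibitem{ALM} D.~Azagra, E.~Le Gruyer and C.~Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces}, J. Funct. Anal. 274 (2018). Numbering as in arXiv:1706.02235.
\bibitem{BBF} M.~Berasategui, P.~M. Bern\'a and A.~Falc\'o, \emph{Dictionary-restricted first-order descent methods: bounds and convergence rates}, arXiv:2603.12209.
\bibitem{BF} P.~M. Bern\'a and A.~Falc\'o, \emph{Universality for non-linear convex variational problems}, arXiv:2208.12549.
\bibitem{BP} J.~Bolte and E.~Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, Math. Program. 195 (2022).
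\bibitem{BK} P.~A. Borodin and E.~Kopeck\'a, \emph{Alternating projections, remotest projections, and greedy approximation}, J. Approx. Theory 260 (2020); arXiv:1911.06176.
\bibitem{CEL} E.~Canc\`es, V.~Ehrlacher and T.~Leli\`evre, \emph{Convergence of a greedy algorithm for high-dimensional convex nonlinear problems}, Math. Models Methods Appl. Sci. 21 (2011).
\bibitem{Dud} R.~M. Dudley, \emph{Central limit theorems for empirical measures}, Ann. Probab. 6 (1978).
\bibitem{Ek} I.~Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974).
\bibitem{FN} A.~Falc\'o and A.~Nouy, \emph{Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces}, Numer. Math. 121 (2012); arXiv:1106.4424.
\bibitem{Jones} L.~K. Jones, \emph{On a conjecture of Huber concerning the convergence of projection pursuit regression}, Ann. Statist. 15 (1987).
\bibitem{Liv} E.~D. Livshits, \emph{Convergence of greedy algorithms in Banach spaces}, Math. Notes 73 (2003), 342--358.
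\bibitem{Ph} R.~R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.
\bibitem{T16} V.~N. Temlyakov, \emph{Dictionary descent in optimization}, Anal. Math. 42 (2016); arXiv:1511.01304.
\bibitem{T25} V.~N. Temlyakov, \emph{Brief introduction in greedy approximation}, arXiv:2502.13432.
\end{thebibliography}

\end{document}
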